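# Link weights have a bounded effect on the number of driver nodes in nondegenerate random directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of driver nodes needed to control a linear network can depend on the link weights. Shen, Wang, Zhao and Lai traced this dependence to the core left by leaf removal. Their criterion does not measure the dependence, and the core may hold a positive fraction of all nodes. Here we consider random directed networks whose degree distribution converges together with its second moments. We assume that the variational formula for the maximum matching has a unique, interior, nondegenerate maximizer. We prove that the worst nonzero real or complex weights, chosen after the network is known, raise the number of driver nodes above its structural value by an amount that stays bounded in probability as the size $N$ grows. The assumption holds for almost every pair of bounded in- and out-degree distributions with equal means. Some assumption is necessary: in random $d$-regular directed networks with $d\ge3$, the increase is at least of order $\sqrt{N/\ln N}$.

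---

Two theories count the independent inputs, or driver nodes, needed to control a linear network. Structural controllability treats generic weights and reduces the count to a maximum matching [1,2]. Exact controllability treats given weights and identifies the count with the largest geometric multiplicity of an eigenvalue [3]. Shen, Wang, Zhao and Lai [4] call a network strongly structurally controllable (SSC) if the count is the same for all weights. Their main criterion, for networks whose most degenerate eigenvalue is zero, is that a network is SSC exactly when leaf removal leaves no core. Matrix patterns of constant rank had been characterized by Hershkowitz and Schneider [5].

Once a core exists, the question is how much the weights can matter. The rank of a sparse random matrix is known up to $o(N)$ when its entries are chosen independently of the graph [6,7]. Exact ranks are known in several ensembles with unit or independent random entries [8,9]. These theorems do not cover weights tuned to the network. Counting zero patterns does allow tuned entries, but determines the minimum rank of a random graph only up to a constant factor [10]. Rank bounds for design matrices also allow them [11], and have recently been applied to random graphs [12]. They give bounded nullity when each column has order $N$ entries.

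Here we prove a bound with constant additive error that holds for all weights at once. In a random directed network with a nondegenerate degree distribution, the two theories differ by a bounded number of driver nodes, even when the core is extensive.

The main step puts a kernel in nearly isotropic position, following Forster and Barthe [13,14]. Gaussian vectors from that kernel then give an impossibly short description of the network. This step is inspired by the entropy inequalities of Backhausz and Szegedy [15]. The analysis of matchings rests on work of Bordenave, Lelarge and Salez [16].

## Results

**Spread of the number of driver nodes.** A *weighting* of a directed network on $N$ nodes is a matrix $A$ with $A_{ij}\ne0$ exactly when $j\to i$ is a link. All results hold for both real and complex weights. We view a link $j\to i$ as an edge between column $j$ and row $i$, and write $\nu$ for the matching number of this bipartite graph. The number of driver nodes is
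$$N_{\rm D}(A)=\max_{\lambda\in\mathbb C}\dim\ker(A-\lambda I).$$
It is at least the structural value $\max(1,N-\nu)$, which generic weights attain [2,3]. Define the *spread*
$$\Delta=\max_A N_{\rm D}(A)-\max(1,N-\nu).$$
A network is SSC in the sense of [4] when $\Delta=0$. The input matrix may depend on $A$, unlike in the classical notion of [17].

**Bounded spread in random networks.** For each $N$, prescribe the in- and out-degree of every node. We assume that their joint empirical distribution converges, that its second moments converge to the finite second moments of the limit, and that the limiting mean $\kappa$ is positive. The network is uniform among those with these degrees and no loops or repeated links.

Let $G$ and $H$ be the generating functions of the limiting out- and in-degree distributions. Put $g=G'/\kappa$, $h=H'/\kappa$ and
$$\Phi(x)=G(1-h(x))-1+H(x)+(1-x)H'(x),\qquad 0\le x\le1 .$$
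It is known that $(N-\nu)/N\to\max\Phi$ in probability [16]. Call $(G,H)$ *nondegenerate* if $\Phi$ has a unique maximizer $x_*$, with $0<x_*<1$ and $\Phi''(x_*)<0$.

**Theorem 1.** *If $(G,H)$ is nondegenerate, there are constants $C>0$ and $0<q<1$, depending only on the limiting degree distribution, such that*
$$\limsup_{N\to\infty}\mathbb P(\Delta>s)\le Cq^{s}\qquad\text{for every }s\ge0 .$$

The proof occupies Supplementary Notes 1–5.

**Networks that are covered.** Nondegeneracy is the typical case (Supplementary Note 6).

**Theorem 2.** *(i) Fix $d\ge2$. In the polytope of pairs of distributions on $\{0,\dots,d\}$ with equal means, Lebesgue-almost every pair is nondegenerate.*

*(ii) The conclusion of Theorem 1 holds if every node independently chooses a uniform set of $d$ in-neighbours, for fixed $d\ge2$.*

*(iii) It also holds for the directed Erdős–Rényi network with link probability $c/N$ in which each node independently loses all its incoming links with probability $t$, for fixed $c>0$ and $0<t<1$.*

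In case (ii), the core contains a positive fraction of the nodes with high probability (w.h.p.). The criterion of [4] says only that these networks are not SSC.

**Where weights can act.** Theorem 1 rests on a bound that needs no nondegeneracy. We state it in the *pairing model*, where in-stubs are matched to out-stubs uniformly at random. Conditioning on a simple network gives the uniform model. Under our convergence assumptions, this condition has positive limiting probability [18, Theorem 3.6].

Let $B$ be a submatrix. For a set $S$ of its columns, let $\partial S$ be the set of its rows that receive a link from $S$. The *surplus* of $S$ is $|\partial S|-|S|$. Call $S$ a *stopping set* if no row of $B$ receives exactly one link from $S$. Let $s_\gamma(B)$ be the largest size of a stopping set with surplus less than $\gamma N$. This number does not depend on the weights.

**Theorem 3.** *Let $D\ge1$ and $0<\gamma,\varepsilon\le1$. Suppose that the squared in-degrees and the squared out-degrees each sum to at most $DN$. There is $K=\exp(O_D(\gamma^{-2}))$ such that, for each statement below, the probability that the pairing is simple and violates it is at most $e^{-N}$.*

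*(a) Every submatrix $B$ of every weighting satisfies $\dim\ker B\le K+s_\gamma(B)$.*

*(b) If $N\ge N_0(D,\varepsilon)$, every nonzero eigenvalue of every weighting has geometric multiplicity less than $\varepsilon N$.*

Thus stopping sets of large surplus contribute only a constant, however many nodes they contain.

**Regular networks.** For regular networks, $\Phi$ is maximal at both $0$ and $1$, and the spread diverges (Supplementary Note 7).

**Theorem 4.** *Fix $d\ge3$. In a uniform directed network with all in- and out-degrees equal to $d$, w.h.p. $\Delta\ge\frac19\sqrt{N/\ln N}$.*

## Discussion

The appearance of a core marks the loss of exact weight independence. In a nondegenerate random directed network, the size of the core does not measure that loss. The matching formula remains correct up to a bounded error for every weighting.

Several questions remain open. Theorem 1 does not cover undirected networks, maximizers at an endpoint, or ties between maximizers. In particular, it does not cover the unmodified directed Erdős–Rényi network with $c\ge e$. We do not know whether the exponent $1/2$ in Theorem 4 is sharp. Finally, our constant $K$ is too large to give numerical guarantees for empirical networks.

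## Supplementary Note 1: Scaling a kernel

The following is a variant of the scaling theorems of [13,14].

**Lemma 1.** *Let $V\subseteq\mathbb C^N$ be a subspace and $b\ge1$ an integer. There are a set $S$ of coordinates with $|S|\ge\dim V-N/b$, numbers $\rho_j>0$ and unit vectors $u_j$ $(j\in S)$ such that*
$$\sum_{j\in S}u_ju_j^*\preceq(b+1)I, \tag{1}$$
*and $\sum_{j\in S}m_j\rho_ju_j=0$ whenever $\sum_jm_jw_j=0$ for all $w\in V$.*

*Proof.* Choose a subspace $W\subseteq V$ that maximizes $\dim W-|\operatorname{supp}W|/b$, and let $S=\operatorname{supp}W$. Then $|S|\ge\dim W\ge\dim V-N/b$. We may assume $S\ne\emptyset$.

Let $v_j$ list the $j$th coordinates of a basis of $W$. For $J\subseteq S$, compare $W$ with its subspace vanishing on $J$. Maximality gives $\operatorname{rank}(v_j:j\in J)\ge|J|/b$. By the Rado–Horn theorem [19], this condition implies that the $v_j$ split into $b$ linearly independent families.

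On Hermitian matrices $0\prec P\preceq I$, consider
$$F(P)=\sum_{j\in S}\ln(v_j^*Pv_j)-(b+1)\ln\det P .$$
If the columns of $Z$ form one of the families, Hadamard's inequality and eigenvalue interlacing give
$$\prod_{j\text{ in the family}} v_j^*Pv_j\ge\det(Z^*PZ)\ge\det(Z^*Z)\det P .$$
Hence $F(P)\ge\text{const}-\ln\det P$, so $F$ has a minimizer $P$.

Put $\rho_j=\|P^{1/2}v_j\|$ and $u_j=P^{1/2}v_j/\rho_j$. These satisfy the required linear relations. For a unit vector $\xi$, the matrix $P^{1/2}(I-t\xi\xi^*)P^{1/2}$ is admissible for $0\le t<1$. The derivative of $F$ along this path at $t=0$ is $b+1-\sum_j|\xi^*u_j|^2$. It is nonnegative, which proves (1). ∎

## Supplementary Note 2: Proof of Theorem 3

In this note logarithms are binary, $\operatorname{Ent}$ is Shannon entropy, and implied constants depend only on $D$. Let $E\le DN$ be the number of links. For a positive integer $L$, put $Q=2^L$ and $K_0=8DQ^{4L}$.

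A *witness* in a simple network consists of a weighting $A$, a scalar $\lambda$, an integer $1\le b\le N/K_0$, data $S,\rho_j,u_j$ satisfying (1), and a set $R$ of rows. We require that for each $i\in R$,
$$\sum_{j\in S}(A-\lambda I)_{ij}\,\rho_ju_j=0 \tag{2}$$
with at least one nonzero coefficient, and that
$$|R|-|S|+\frac{|S|}{2b+2}\ge\gamma N. \tag{3}$$

**Lemma 2.** *For a suitable $L=O(1/\gamma)$, the probability that the pairing is simple and has a witness is at most $e^{-N}$.*

*Proof.* Let $\mathcal B$ be the set of such pairings, assumed nonempty. Fix a witness for each, and let $\pi$ be uniform on $\mathcal B$.

Given $\pi$, draw independent standard complex Gaussian vectors $\xi_1,\dots,\xi_L$. The *colour* $c_j$ of $j\in S$ is the nearest point of $\mathbb Z[\mathrm i]^L$ to $Q(\xi_1^*u_j,\dots,\xi_L^*u_j)$. Each in-stub fed by $j\in S$ also receives the colour $c_j$. Let $E_S$ be the number of these in-stubs, and let $\mathbf c$ list all $|S|+E_S$ colours.

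*Step 1: the colours are random given $\pi$.* By (1), the squared projections of the $u_j$ on an $r$-dimensional subspace sum to at most $(b+1)r$. So we can successively select $\lceil|S|/(2b+2)\rceil$ of the $u_j$, each at squared distance at least $1/2$ from the span of its predecessors. Each corresponding Gaussian coordinate has conditional density at most $2/\pi<1$, and a rounding cell has area $Q^{-2}$. Therefore
$$\operatorname{Ent}(\mathbf c\mid\pi)\ge2L^2\,\mathbb E\frac{|S|}{2b+2}. \tag{4}$$

*Step 2: describing the colours.* The *slots* of a row $i\in R$ are its in-stubs fed by $S$, together with node $i$ itself if $i\in S$. Different rows have disjoint slots. Each slot carries a colour and a coefficient of (2). Choose a *pivot* slot whose coefficient has the largest modulus, and divide (2) by that coefficient. Round the resulting coefficients $a$ to nearest points $\tilde a\in Q^{-1}\mathbb Z[\mathrm i]$.

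Let $\sigma$ record $S$, $R$, the in-stubs fed by $S$, the pivots and the rounded coefficients. It is a function of $\pi$ with $2^{O(LN)}$ possible values.

An integer random variable of mean modulus at most $m$ has entropy at most $\log(1+m)+O(1)$. Given $\pi$, and hence given $\sigma$, each complex coordinate of a colour has mean modulus at most $Q+1$. So each non-pivot colour costs at most $2L^2+O(L)$ bits.

By (2), each coordinate of $c_{\rm pivot}+\sum_{\text{other slots}}\tilde a\,c$ has modulus at most $\sum_{\rm slots}(1+|c|/Q)$, where $|c|$ refers to the same coordinate. The mean of this bound is $O(k_i^{\rm in}+1)$. Given $\sigma$ and the non-pivot colours, the pivot of row $i$ therefore costs $O(L\log(k^{\rm in}_i+2))$ bits. Summing gives
$$\operatorname{Ent}(\sigma,\mathbf c)\le2L^2\,\mathbb E\big(|S|+E_S-|R|\big)+O(LN). \tag{5}$$

*Step 3: describing the pairing.* Group the out-stubs by the colour of their node, with one further class for nodes outside $S$. Let $n(o)$ be the size of the class of the out-stub $o$. The pair $(\sigma,\mathbf c)$ determines which class feeds each in-stub. Since $n!\le n^n$,
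$$\operatorname{Ent}(\pi\mid\sigma,\mathbf c)\le\mathbb E\sum_o\log n(o).$$

Fix $\pi$ and $j\in S$. If $|u_j^*u_{j'}|\le1/2$, then $\xi_l^*(u_j-u_{j'})$ has variance at least one, so $\mathbb P(c_j=c_{j'}\mid\pi)\le(2/Q^2)^L$. By (1), at most $4(b+1)$ indices $j'$ have $|u_j^*u_{j'}|>1/2$. By Cauchy–Schwarz, they own at most $\sqrt{8bDN}\le NQ^{-2L}$ out-stubs.

Thus an out-stub $o$ of $j$ satisfies $\mathbb E(n(o)\mid\pi)\le(2^LD+1)NQ^{-2L}$. For out-stubs outside $S$, use $n(o)\le DN$. Jensen's inequality and the bound $E\log N\le\log E!+O(N)$ give
$$\operatorname{Ent}(\pi\mid\sigma,\mathbf c)\le\log E!-2L^2\,\mathbb EE_S+O(LN). \tag{6}$$

*Step 4: comparison.* By the chain rule,
$$\log|\mathcal B|+\operatorname{Ent}(\mathbf c\mid\pi)=\operatorname{Ent}(\sigma,\mathbf c)+\operatorname{Ent}(\pi\mid\sigma,\mathbf c).$$
Together with (3)–(6), this gives $\log(|\mathcal B|/E!)\le-2\gamma L^2N+O(LN)$. The right side is at most $-2N$ for a suitable $L=O(1/\gamma)$. ∎

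*Proof of Theorem 3.* For (a), put $K=2K_0$. We may assume $N\ge K_0$. Apply Lemma 1 to $\ker B$, extended by zeros, with $b=\lfloor N/K_0\rfloor$. Then $\dim\ker B\le K+|S|$. The set $S$ is a stopping set, because a relation (2) cannot have exactly one nonzero term. If its surplus were at least $\gamma N$, then $\lambda=0$ and $R=\partial S$ would give a witness.

For (b), put $b=\lceil2/\varepsilon\rceil$, use Lemma 2 with $\varepsilon/(4b+4)$ in place of $\gamma$, and take $N\ge bK_0$. If $\lambda\ne0$ and $\dim\ker(A-\lambda I)\ge\varepsilon N$, Lemma 1 gives $|S|\ge\varepsilon N/2$. All diagonal entries of $A-\lambda I$ are nonzero, so $R=S$ gives a witness. ∎

## Supplementary Note 3: Matchings

A *bipartite model* is a uniform pairing of prescribed stubs on $N$ rows and $N$ columns. Its row and column degree distributions converge, with second moments, to limits $H$ and $G$ of mean $\kappa>0$. Links are counted with multiplicity, and $o(N)$ is meant in probability.

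Such a model converges locally in probability to the alternating Galton–Watson tree. A root column or row has degree law $G$ or $H$. Other columns and rows have offspring laws $g$ and $h$. We use two results of [16].

**(M1)** [16, Theorem 3]. If bipartite graphs on $N+N$ vertices converge locally to this tree, then $(N-\nu)/N\to\max\Phi$.

**(M2)** [16, Theorem 10]. In a finite graph $\Gamma$, the probability $r(\Gamma,v)$ that a uniform maximum matching misses $v$ satisfies
$$r(\Gamma,v)=\Big(1+\sum_{u\sim v}\Big(\sum_{w\sim u,\,w\ne v}r(\Gamma-v-u,w)\Big)^{-1}\Big)^{-1},$$
where $1/0=\infty$ and $1/\infty=0$.

For a column set $U$, put $\operatorname{def}(U)=|U|-|\partial U|$. This function is supermodular, and its maximum is $N-\nu$ by König's theorem.

Put $\psi(x)=1-g(1-h(x))$. Differentiation gives
$$\Phi'(x)=H''(x)\big(\psi(x)-x\big).$$
Unless $H''\equiv0$, in which case $\Phi$ is constant, every maximizer is a fixed point of $\psi$. This includes the endpoints, since $\psi(0)\ge0$ and $\psi(1)\le1$. At an interior maximizer of a nonconstant $\Phi$, the condition $\Phi''<0$ is equivalent to $\psi'<1$.

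Emptying each row independently with probability $t$ replaces $(G,H)$ by
$$G_t(s)=G(t+(1-t)s),\qquad H_t=t+(1-t)H.$$
The corresponding functions are $\psi_t(x)=1-g(1-(1-t)h(x))$ and
$$\Phi_t(x)=G\big(1-(1-t)h(x)\big)-(1-t)\big[1-H(x)-(1-x)H'(x)\big].$$
The latter is convex in $t$, and
$$\partial_t\Phi_t(x)=1-H(x)\qquad\text{whenever }\psi_t(x)=x. \tag{7}$$
Write $f(t)=\max\Phi_t$.

**Lemma 3.** *Suppose that $\Phi$ has a unique maximizer $x\in[0,1]$. For every $\eta>0$ there is $\gamma>0$ such that, w.h.p., every $U$ with $\operatorname{def}(U)\ge(\Phi(x)-\gamma)N$ satisfies $|\partial U|\le(1-H(x)+\eta)N$.*

*Proof.* As $t\to0$, the maximizers of $\Phi_t$ tend to $x$. By (7) and continuity of $\partial_t\Phi_t$, we can fix $t>0$ with $f(t)-f(0)\le t(1-H(x)+\eta/4)$. Put $\gamma=\eta t/4$.

Among the sets in the statement, choose $U$ with $|\partial U|$ largest. Now empty each row with probability $t$. This increases $\operatorname{def}(U)$ by $t|\partial U|+o(N)$. By (M1), the new value is at most $f(t)N+o(N)$. Hence $|\partial U|\le(1-H(x)+\eta/2)N+o(N)$. ∎

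On the tree, with $j$ a column and $i$ a row, consider the equations
$$X_{j\to i}=\Big(1+\sum_{i'\sim j,\,i'\ne i}Y_{i'\to j}^{-1}\Big)^{-1},\qquad Y_{i\to j}=\sum_{j'\sim i,\,j'\ne j}X_{j'\to i}.$$
Iteration from $X\equiv1$ decreases to a solution. Each message depends only on the subtree behind it, so the messages entering a vertex are independent. The next lemma adapts the analysis in [16].

**Lemma 4.** *The number $x=\mathbb P(X=0)$ maximizes $\Phi$. Moreover, $y=\mathbb P(Y=0)$ equals $h(x)$, and $1-x=g(1-y)$.*

*Proof.* The last two identities follow directly from the equations.

Put $r_j=(1+\sum_{i\sim j}Y_{i\to j}^{-1})^{-1}$. The recursion (M2) is monotone. So at a column whose neighbourhood is a tree to a given depth, $r(\Gamma,j)$ is at most the iterate to that depth from boundary values one. Sum over columns, apply (M1), and let the depth grow. This gives $\max\Phi\le\mathbb Er_j$.

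Give a link the mass $X/(X+Y)$ if both its messages are positive, and zero otherwise. The total mass at a column is $1-r_j$ if all incoming $Y$ are positive. Otherwise both the mass and $r_j$ vanish. The total mass at a row is one if at least two incoming $X$ are positive, and zero otherwise.

The mean total is the same at a root column and at a root row, since each equals $\kappa$ times the mean mass of a link. Thus
$$G(1-y)-\mathbb Er_j=1-H(x)-(1-x)H'(x).$$
That is, $\mathbb Er_j=\Phi(x)$. ∎

## Supplementary Note 4: Stopping sets

The first-moment calculation below is of the kind used in coding theory [20].

**Lemma 5.** *Consider a bipartite model with no column of degree one. Suppose that $\Phi$ is maximal only at $1$ and that $\beta=G''(0)H''(1)/\kappa^2<1$. Let $B$ consist of the nonzero columns. There are $\gamma,C>0$ and $0<q<1$, depending only on $(G,H)$, such that*
$$\limsup\mathbb P(s_\gamma(B)>s)\le Cq^s,$$
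$$\liminf\mathbb P(\text{every nonempty column set of $B$ has positive surplus})\ge\sqrt{1-\beta}.$$

*Proof.* Let $d_j$ and $k_i$ be the column and row degrees, with each sum of squares at most $DN$. Let $E$ count the links and $n_2$ the columns of degree two.

*Small sets.* For all $u,z>0$, the expected number of stopping sets with exactly $\ell$ links is at most
$$\binom E\ell^{-1}(uz)^{-\ell}\prod_{d_j\ge2}(1+u^{d_j})\prod_i\big((1+z)^{k_i}-k_iz\big).$$
Fix $\eta>0$, and put $a_1=2n_2+\eta N$ and $a_2=\sum_ik_i(k_i-1)+\eta N$.

For $u,z$ below a small constant, the two products are at most $e^{a_1u^2/2}$ and $e^{a_2z^2/2}$. The first bound follows from $1+v\le e^v$. For the second, choose $k_0$ with $\sum_{k_i>k_0}k_i^2\le\eta N/4$ for large $N$. A factor with $k\le k_0$ is at most $1+\binom k2z^2+2^{k_0}z^3$. Any other factor is at most $e^{kz}-kz\le e^{k^2z^2}$.

For $\ell\le\delta N$ with $\delta$ small, we may take $u^2=\ell/a_1$ and $z^2=\ell/a_2$. Since $\ell!\le e\sqrt\ell(\ell/e)^\ell$, the expectation is at most
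$$e\sqrt\ell\,\Big(\frac{a_1a_2}{(E-\ell)^2}\Big)^{\ell/2}\le Cq^\ell \tag{8}$$
with $q<1$, provided that $\eta$ and then $\delta$ are small enough. Here we used $\beta<1$.

*Large sets.* A set $S$ with more than $\delta N$ links has $|\partial S|\ge\delta^2N/D$, by Cauchy–Schwarz. There are $G(0)N+o(N)=\Phi(1)N+o(N)$ zero columns. Apply Lemma 3, with $x=1$, to the union of $S$ and the zero columns. It gives $\gamma>0$ such that w.h.p. all these sets $S$ have surplus at least $\gamma N$. Summing (8) now proves the first assertion.

*Positive surplus.* A minimal nonempty set of nonpositive surplus is a stopping set. For a single column this holds because it has at least two links. For a larger set, a row receiving exactly one link would allow us to remove a column. It therefore suffices to exclude nonempty stopping sets with at most $\delta N$ links.

The links of a stopping set form a subgraph of minimum degree at least two. Convergence of second moments gives a maximum degree $d_{\max}=o(\sqrt N)$. A fixed graph of minimum degree at least two, with $v$ vertices and $\ell>v$ links, therefore has $O\big((d_{\max}^2/N)^{\ell-v}\big)=o(1)$ copies in expectation. So for fixed $\ell_0$, w.h.p. every stopping set with at most $2\ell_0$ links is a union of cycles whose columns have degree two.

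The number of such cycles of length at most $2\ell_0$ is asymptotically Poisson with mean $\sum_{r\le\ell_0}\beta^r/(2r)$. Indeed, in its factorial moments, vertex-disjoint tuples give the powers of this mean, and overlapping tuples are negligible by the preceding estimate. The limiting probability of no such cycle is at least $\sqrt{1-\beta}$. Use (8) for the remaining sizes, and let $\ell_0\to\infty$. ∎

## Supplementary Note 5: Proof of Theorem 1

We work in the pairing model. Put $x=x_*$ and $y=h(x)$. Then $0<x,y<1$ and $\psi'(x)<1$. Neither $G''$ nor $H''$ vanishes identically: otherwise $\psi\equiv0$ or $\Phi$ is constant.

**Reversal.** Reversing all links exchanges $G$ and $H$. Denote the new functions by $\bar\Phi$ and $\bar\psi$. The map $s\mapsto z=1-h(s)$ is a bijection from fixed points of $\psi$ to fixed points of $\bar\psi$, with inverse $s=1-g(z)$. At corresponding points, $\bar\psi'(z)=\psi'(s)$ and
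$$\bar\Phi(z)=G(z)+H(s)-1+\kappa(1-s)(1-z)=\Phi(s). \tag{9}$$
So the reversed pair is nondegenerate, with maximizer $1-y$.

**Two blocks.** We use a version of the Dulmage–Mendelsohn decomposition [21]. Let $U$ be the largest maximizer of $\operatorname{def}$, which exists by supermodularity. Let $\mathcal T$ be the block formed by the rows outside $\partial U$ and the columns outside $U$. By maximality:

(T) Every nonempty column set of $\mathcal T$ has positive surplus in $\mathcal T$.

The block $\partial U\times U$ has a matching that covers its rows. In this block, repeatedly remove a row with exactly one remaining link, together with the column at the other end. Let $\mathcal W$ be what remains. Then:

(W) The block $\mathcal W$ has a matching that covers its rows.

Each column of $\mathcal T$ has at least two links in $\mathcal T$, and each row of $\mathcal T$ has all its links in $\mathcal T$. The same holds for $\mathcal W$ with rows and columns exchanged. The rows outside $\mathcal W$ have deficiency $N-\nu$ in the reversed network, so they form a maximizer there.

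Suppose that $p$ pairs were removed. Then $\nu$ is the sum of $p$, the number of rows of $\mathcal W$ and the number of columns of $\mathcal T$. For every weighting of a simple network, block triangularity gives $\operatorname{rank}A\ge p+\operatorname{rank}A_{\mathcal W}+\operatorname{rank}A_{\mathcal T}$. Thus
$$\nu-\operatorname{rank}A\le\dim\ker A_{\mathcal T}+\dim\ker A_{\mathcal W}^{\mathsf T}. \tag{10}$$

**Labels.** By Lemma 4, the tree messages $X$ and $Y$ vanish with probabilities $x$ and $y$. Label the vertices by their incoming messages:

| | tall | middle | wide |
|---|---|---|---|
| column: number of zero $Y$ | at least 2 | 1 | 0 |
| row: number of positive $X$ | 0 | 1 | at least 2 |

The message equations imply three facts. All neighbours of a tall row are tall. The tall neighbours of a tall column are exactly those sending $Y=0$. The links with $X>0$ and $Y=0$ match the middle columns to the middle rows, and we call their ends *partners*. Exchanging rows with columns, and zero messages with positive ones, exchanges tall with wide.

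The labels are measurable functions of the rooted tree, so they can be approximated by functions of bounded neighbourhoods. By letting the radius grow slowly, we can label the finite network so that it converges locally, with its labels, to the labelled tree. We claim that $\mathcal T$ and $\mathcal W$ differ from the tall and wide vertex sets, respectively, in $o(N)$ vertices.

Let $U_0$ be the set of columns that are not tall. Then
$$|U_0|/N\to G(1-y)+yG'(1-y)=\Phi(x)+1-H(x),$$
and $|\partial U_0|\le(1-H(x))N+o(N)$. Supermodularity gives
$$\operatorname{def}(U\cup U_0)\ge\operatorname{def}(U_0)\ge\Phi(x)N-o(N).$$
Lemma 3 and (M1) now give
$$|U\cup U_0|=\operatorname{def}(U\cup U_0)+|\partial(U\cup U_0)|\le|U_0|+o(N).$$
So all but $o(N)$ tall columns lie in $\mathcal T$. The same follows for tall rows, because $o(N)$ columns carry $o(N)$ links. By reversal, all but $o(N)$ wide vertices lie in $\mathcal W$. In particular, $\mathcal T$ contains only $o(N)$ wide vertices.

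Next consider a middle column in $\mathcal T$ whose neighbourhood, to depth $2m+1$, is a tree obeying the label rules. It has a neighbour in $\mathcal T$ other than its partner. That row is wide or middle. If it is middle, its partner also lies in $\mathcal T$, and we repeat the step. We either reach a wide row of $\mathcal T$ within $m$ steps, or obtain a chain of $m$ such steps through middle vertices.

For fixed $m$, the first outcome concerns $o(N)$ starting columns, by local convergence. For the second, we count chains on the tree. A step chooses a child row whose siblings send $Y>0$, and then a child column whose siblings send $X=0$. It contributes a factor $g'(1-y)h'(x)=\psi'(x)$. The expected number of chains from a root column is therefore $\kappa y(1-x)\psi'(x)^m$, which tends to zero as $m\to\infty$.

Hence $\mathcal T$ contains $o(N)$ middle columns, and through their partners $o(N)$ middle rows. The same argument applies to $\mathcal W$. This proves the claim.

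**Degrees in the blocks.** Pad $\mathcal T$ with zero rows and columns to size $N\times N$. By the claim, its degree distributions converge to those with generating functions
$$G_{\mathcal T}(s)=G(1-y+ys)-ysG'(1-y)+\text{const},\qquad H_{\mathcal T}(s)=H(xs)+\text{const}.$$
Second moments converge as well, because block degrees are bounded by the original degrees. The mean is $\kappa xy>0$. Substituting and using $G'(1-y)=\kappa(1-x)$ gives
$$\Phi_{\mathcal T}(s)=\Phi(xs)+\text{const},\qquad \beta_{\mathcal T}=\frac{y^2G''(1-y)\,x^2H''(x)}{(\kappa xy)^2}=\psi'(x)<1 .$$
These degrees therefore satisfy the hypotheses of Lemma 5. By reversal, so do the degrees of $\mathcal W^{\mathsf T}$.

**Conditional distribution.** Condition on the vertex sets of the two blocks, on the stubs used inside each, and on all other links. We check that the compatible pairings inside the blocks are exactly those satisfying (T) and (W).

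These conditions are necessary. Conversely, (W) and the removed pairs match all rows outside $\mathcal T$ into $U$. Hence no subset of $U$ has larger deficiency than $U$. By (T), every set $U'\not\subseteq U$ has $\operatorname{def}(U')<\operatorname{def}(U'\cap U)$. So $U$ is again the largest maximizer. The removal process is also unchanged, since it does not depend on the pairing inside $\mathcal W$.

The two blocks are thus independent uniform pairings, conditioned on (T) and (W) respectively. By Lemma 5 and Hall's theorem, each condition has probability at least $\sqrt{1-\psi'(x)}-o(1)$. Dividing the first bound of Lemma 5 by this probability, we obtain constants $\gamma,C>0$ and $q<1$ with
$$\limsup\mathbb P\big(s_\gamma(\mathcal T)+s_\gamma(\mathcal W^{\mathsf T})>s\big)\le Cq^s. \tag{11}$$

**Conclusion.** Now condition on simplicity. This changes (11) by at most a constant factor. Apply Theorem 3(a) to the network and to its reverse. By (10), w.h.p. every weighting satisfies
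$$\nu-\operatorname{rank}A\le2K+s_\gamma(\mathcal T)+s_\gamma(\mathcal W^{\mathsf T}).$$

Finally, $\Phi(x)>\Phi(1)=G(0)\ge0$. Apply (M1) and Theorem 3(b) with $\varepsilon=\Phi(x)/2$. They show that w.h.p. zero has the largest geometric multiplicity in every weighting, and $N-\nu\ge1$. Thus $\Delta=\max_A(\nu-\operatorname{rank}A)$. Theorem 1 follows from (11) after enlarging $C$. ∎

## Supplementary Note 6: Proof of Theorem 2

**(i)** Take a pair in which all probabilities are positive. For every $t\in[0,1)$ we have $\psi_t(0)>0$ and $\psi_t(1)<1$, so all maximizers of $\Phi_t$ are interior.

The convex function $f$ is differentiable at almost every $t$. At such a $t$, equation (7) gives $1-H(x)=f'(t)$ for every maximizer $x$, so the maximizer is unique.

Since $\partial_t\psi_t<0$, the equation $\psi_t(x)=x$ locally defines $t$ as a smooth function of $x$. Fixed points with $\psi_t'(x)=1$ are critical points of this function. By Sard's theorem, they occur only for a null set of $t$.

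Thus $(G_t,H_t)$ is nondegenerate for almost every $t$, and nondegenerate pairs are dense. They form a semialgebraic set by the Tarski–Seidenberg theorem. A dense semialgebraic subset of a polytope has full measure.

In (ii) and (iii), the network is uniform given its degrees, and the degree distribution converges in probability with its second moments. It therefore suffices to check nondegeneracy.

**(ii)** Here $H(x)=x^d$ and $G(x)=e^{d(x-1)}$. For $0<x<1$, the inequality $\psi(x)>x$ is equivalent to
$$\frac{-\ln(1-x)}{x^{d-1}}=\sum_{j\ge1}\frac{x^{j+1-d}}j<d .$$
The left side is strictly convex and diverges at $1$. So the solutions form an interval, which is nonempty because $\Phi(1)=e^{-d}>0=\Phi(0)$. Its right endpoint is less than one and is a simple zero of $\psi(x)-x$. Since $\Phi(1)>\Phi(0)$, this endpoint is the unique maximizer, and it is nondegenerate.

Removing columns of degree one together with their rows never touches $\mathcal T$, and leaves every surviving row with $d\ge2$ entries. So the core contains $\mathcal T$, which has linear size.

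**(iii)** The relevant pair is $(G_t,H_t)$ with $G=H=e^{c(x-1)}$. All fixed points are interior, and
$$\psi_t'(x)=cw\ln(1/w),\qquad w=1-\psi_t(x). \tag{12}$$
If $c\le e$, this is at most one, with equality only when $c=e$ and $w=1/e$. At a fixed point, equality forces $t=0$. So for $t>0$ there is a single fixed point, and it is nondegenerate.

Now let $c>e$. The function $\psi_0'$ is unimodal. The fixed point given by $w=e^{-cw}$ has slope $(cw)^2>1$. Hence $\psi_0$ has exactly three fixed points, and the smallest, $x_0$, satisfies $\psi_0'(x_0)\le1$ and $1-x_0>1/e$. Reversal exchanges the two outer fixed points, so by (9) both maximize $\Phi_0$.

Let $x$ maximize $\Phi_t$, where $t>0$. Convexity in $t$ and (7) give
$$t(1-H(x_0))\le f(t)-f(0)\le t(1-H(x)).$$
So $x\le x_0$, and the inequality is strict because $\psi_t(x_0)<x_0$. By (12), every fixed point of $\psi_t$ below $x_0$ has slope less than one. There can be only one such fixed point, which proves nondegeneracy. ∎

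## Supplementary Note 7: Proof of Theorem 4

For fixed $d\ge3$, a uniform $d$-regular bipartite graph is contiguous to the union of $d$ uniform perfect matchings conditioned to be disjoint [22]. That is, the same events hold w.h.p. in both models. Disjointness and the absence of loops have probabilities bounded away from zero. We may therefore make our probability estimates for independent matchings.

Permuting columns preserves nullity, so we place the first matching on the diagonal. The next two matchings become the arcs of independent uniform permutations $\sigma$ and $\tau$.

Put $\ell=\lceil2\sqrt{N\ln N}\rceil$ and $k=\lfloor N/(4\ell)\rfloor$. W.h.p. $\sigma$ has $O(\ln N)$ cycles. It then contains $k$ disjoint directed paths $P_1,\dots,P_k$, each with $2\ell$ vertices.

For an ordered pair $(a,b)$, including $a=b$, the probability that no $\tau$-arc leads from the second half of $P_a$ to the first half of $P_b$ is at most $e^{-\ell^2/N}\le N^{-4}$. So w.h.p. we can select such a *chord* for every pair.

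Consider the matrix $I-B$, where $B$ has weight one on the path arcs and weight $T_{ba}$ on the chord from $P_a$ to $P_b$. Let $z$ be the vector of weights on all other arcs. Let $v_a$ be the last vertex of the first half of $P_a$.

When $z=0$, deleting $v_1,\dots,v_k$ leaves an acyclic weighted graph, so the corresponding block of $I-B$ is invertible. The Schur complement on $v_1,\dots,v_k$ is $I-T$, because exactly one path leads from $v_a$ to $v_b$ with no other $v_c$ in between.

Let $J$ be the all-ones $k\times k$ matrix. At $T=I+J$ and $z=0$, the Schur complement equals $-J$, and its derivative in $T$ is invertible. We now perturb, as in transversality arguments for eigenvalue multiplicity [23]. Choose a small real vector $z$ with no zero entry. The implicit function theorem gives a real $T$ close to $I+J$ for which the Schur complement is still $-J$.

All weights are now nonzero, and the nullity is $k-1$. Since $\nu=N$, we obtain $\Delta\ge k-2\ge\frac19\sqrt{N/\ln N}$ for large $N$. ∎
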